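# Trainable and faithful low-body losses for quantum generative modeling on polynomial-size datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-body losses avoid barren plateaus in shallow quantum generative models, but they can miss high-order correlations in the data. We show that adapting the kernel to the data removes this conflict at fixed accuracy. From $M$ distinct training strings of $n$ bits we construct, in polynomial time, a maximum mean discrepancy made of polynomially many Pauli-$Z$ correlators, each on at most $\lfloor\log_2M\rfloor+1$ qubits. If the strings have equal weight, then for each fixed $\varepsilon$, every model at total variation distance at least $\varepsilon$ from the training distribution has loss at least $1/\mathrm{poly}(n,M)$. The exponent grows as $\log(1/\varepsilon)$. This guarantee survives constant readout noise, and the loss has inverse-polynomial variance on random constant-depth circuits of any connectivity. With one body fewer, some datasets admit no faithful loss. For $M=n^{\Theta(1)}$, kernels chosen without seeing the data cannot match the guarantee: without noise they need terms on linearly many qubits, and with constant noise they all fail.

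## I. Introduction

Quantum circuit Born machines (QCBMs) generate data by measuring a parametrized quantum state [1,2]. Training them at scale places two demands on the loss function. It should be *trainable*, meaning that it does not concentrate as the number of qubits grows [3,4]. It should also be *faithful*, meaning that a small loss implies a good fit to the training data.

Rudolph et al. [5] identified a conflict between these demands. They wrote the maximum mean discrepancy (MMD) [6] as a sum of Pauli correlators and showed that a Gaussian kernel of bandwidth $\Theta(n)$ gives a predominantly low-body loss that is trainable on shallow circuits. Here low-body means acting on $O(\log n)$ qubits. They also observed that a $k$-body loss is blind to everything beyond the $k$-bit marginals. They therefore recommended *full-body* losses, which contain both low-body and global terms.

Later work has sharpened this picture. Kurkin et al. [7] gave distant distributions with exponentially small Gaussian MMD and proposed learning the kernel during training. Shen et al. [8] related the trainability of IQP circuits to the spectrum of the kernel. Raj et al. [9] showed that a loss built from a limited number of moments has spurious exact minimizers when the target has larger support.

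In this work we determine how many bodies a faithful loss needs when the training set has polynomial size, the regime that underlies the no-go results of Ref. [5]. At infinite precision the answer follows from a theorem of Kahle [10]: a distribution on $M$ strings is determined by its marginals on $\lfloor\log_2M\rfloor+1$ bits. A loss, however, must be resolved with polynomially many shots. The low-degree interpolation bounds of Wigderson and Yehudayoff [11] and of Lovett and Zhang [12] lose quasi-polynomial factors. De, Saks and Tang [13] recover sparse distributions from noisy samples in polynomial time, but they use statistics that can depend on all $n$ bits. These three works also assume that the unknown distribution is sparse, which the output of a QCBM need not be.

Our main result is a polynomial bound at Kahle's threshold, valid against arbitrary model distributions. It uses an explicit, polynomial-size list of correlators computed once from the data. The bound is polynomial when the accuracy is fixed and each training string occurs a bounded number of times. To our knowledge, no polynomial bound was known in this setting, even with all $O(\log n)$-body correlators available. The proof rests on a doubling inequality for determinants of moment matrices.

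We complement this with limits on kernels that are fixed in advance, and on every mixture or schedule of Gaussian bandwidths. Table I collects the results.

| Kernel | Loss | Loss with readout noise | Residual variance |
|---|---|---|---|
| At most $\lfloor\log_2M\rfloor$ bodies (Prop. 1) | $0$ | $0$ | $0$ |
| Gaussian, $\sigma\in\Theta(n)$ (Thm. 1, Prop. 2) | $n^{-\Theta(\log n)}$ | $n^{-\Omega(\log n)}$ | $n^{-\Omega(\log n)}$ |
| Data-independent, $o(n)$ bodies (Thm. 1) | $n^{-\omega(1)}$ | $n^{-\Omega(\log n)}$ | $n^{-\Omega(\log n)}$ |
| Data-independent, full-body (Thm. 1) | can be $1/\mathrm{poly}(n)$ | $n^{-\Omega(\log n)}$ | $n^{-\Omega(\log n)}$ |
| Data-adapted, $\lfloor\log_2M\rfloor+1$ bodies (Thms. 2, 3) | $\ge1/\mathrm{poly}(n)$ | $\ge1/\mathrm{poly}(n)$ | $\ge1/\mathrm{poly}(n)$ |

**Table I. Worst-case signal left by a wrong model.** The worst case is over datasets of $M=n^{\Theta(1)}$ distinct, equally weighted strings and over models at total variation distance at least $1/2$. Kernels are stationary, and the noise rate and circuit depth are constant. The terms are defined in Section II A.

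## II. Results

### A. Framework

#### 1. Data and quantum circuit models

Let $p$ be the training distribution on $\{0,1\}^n$, with support $S$ of size $M$. We use the parameters

$$b=\lfloor\log_2M\rfloor+1,\qquad \kappa=M\max_y p(y),\qquad R=2(n+1)M^3,$$

and assume $b<n$ throughout. A dataset without repetitions has $\kappa=1$. If no string occurs more than $m$ times, then $\kappa\le m$.

A QCBM prepares $\rho_\theta=U(\theta)|0\rangle\langle0|U(\theta)^\dagger$ and samples from $q_\theta(x)=\langle x|\rho_\theta|x\rangle$. In a *random depth-$L$ circuit*, each of the $L\ge1$ layers splits the qubits into pairs and singletons in an arbitrary fixed way, and applies an independent Haar-random unitary to each block.

For $A\subseteq[n]$, let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $Z_A=\bigotimes_{i\in A}Z_i$. The correlators of a distribution $q$ and their errors are

$$z_A(q)=\sum_xq(x)\chi_A(x),\qquad \Delta_A=z_A(q)-z_A(p).$$

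We write $\mathrm{TV}(q,p)=\frac12\sum_x|q(x)-p(x)|$.

#### 2. Loss functions

A kernel is a real positive semidefinite matrix $K(x,y)$, normalized so that $K(x,x)\le1$. Expanding $K(x,y)=\sum_{A,A'}w_{A,A'}\chi_A(x)\chi_{A'}(y)$ expresses its MMD loss as

$$\mathcal L_K(q)=\sum_{x,y}K(x,y)\,(q-p)(x)\,(q-p)(y)=\sum_{A,A'}w_{A,A'}\Delta_A\Delta_{A'}.\tag{1}$$

The weights $w_A:=w_{A,A}$ are nonnegative and sum to $2^{-n}\sum_xK(x,x)\le1$.

The kernel is *$k$-body* if $w_A=0$ whenever $|A|>k$. We count qubits in one register, so this corresponds to a $2k$-body observable in the two-register notation of Ref. [5]. The kernel is *stationary* if it depends only on $x\oplus y$, or equivalently if $w_{A,A'}$ is diagonal. It is *radial* if it depends only on the Hamming distance. The Gaussian kernel $e^{-\|x-y\|^2/2\sigma}$ is radial, with [5]

$$w_A=\tau^{|A|}(1-\tau)^{n-|A|},\qquad \tau=(1-e^{-1/2\sigma})/2.\tag{2}$$

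We also consider readout noise that flips each bit independently with known probability $\gamma\in(0,1/2)$. Comparing the noisy model with equally noisy data multiplies $\Delta_A$ by $(1-2\gamma)^{|A|}$. We denote the resulting loss by $\mathcal L^\gamma_K$ and put $\lambda=(1-2\gamma)^2$.

#### 3. Faithfulness and trainability

**Definition 1** (Polynomial faithfulness). A loss is *polynomially faithful* on a family of datasets if, for every fixed $\varepsilon>0$, it is at least $1/\mathrm{poly}(n)$ on all distributions $q$ with $\mathrm{TV}(q,p)\ge\varepsilon$. The polynomial may depend on $\varepsilon$.

As in Ref. [5], we call a loss trainable if its variance over random circuits is at least $1/\mathrm{poly}(n)$.

A full-body loss can have both properties for unrelated reasons. The kernel $\delta_{xy}$ has loss at least $\mathrm{TV}(q,p)^2/M$, so averaging it with a wide Gaussian gives a polynomially faithful loss. Once the low-order marginals match, however, the remaining error may be visible only to terms that have a barren plateau.

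To detect this, we associate with a stationary kernel and a current model $q$ the *residual observable*

$$H_q=\sum_Aw_A\Delta_AZ_A.\tag{3}$$

At $q=q_{\theta_0}$, the gradient of the loss equals that of $2\,\mathrm{Tr}[H_q\rho_\theta]$ with $H_q$ held fixed. Likewise, if a freshly initialized circuit is mixed into the model, the derivative of $\mathcal L_K((1-t)q+tq_\theta)$ at $t=0$ is $2\,\mathrm{Tr}[H_q\rho_\theta]$ plus a term independent of $\theta$. We call

$$\mathcal V_K(q)=\mathrm{Var}_\theta\,\mathrm{Tr}[H_q\rho_\theta]$$

the *residual variance*.

### B. Analysis of low-body losses

#### 1. Data-independent kernels

The parity example of Ref. [5] limits how few bodies any loss can use.

**Proposition 1** (At least $b$ bodies are needed). *For every $M$ with $b<n$, there are two datasets of $M$ distinct strings whose empirical distributions satisfy $\mathrm{TV}(q,p)>1/2$ and have the same marginals on every set of $b-1$ bits.*

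This example occupies only $b$ of the $n$ bits. A kernel that does not know which bits they are must spread its weight over all the possibilities.

**Theorem 1** (Barrier for data-independent kernels). *Fix a kernel $K$, which may depend on $n$ and $M$. For each of the following bounds, there are two datasets of $M$ distinct strings whose empirical distributions $p,q$ have $\mathrm{TV}(q,p)>1/2$ and satisfy that bound.*

1. *If $K$ is $k$-body, then $\mathcal L_K(q)\le4(k/n)^b$.*
2. *For any $K$, $\ \mathcal L_K^\gamma(q)\le4\left(\dfrac{b}{e\,n\ln(1/\lambda)}\right)^{b}$.*
3. *If $K$ is stationary, then $\mathcal V_K(q)\le4(b/n)^b$ for random circuits of every depth.*

*A single pair of datasets works for all radial kernels simultaneously.*

For $M=n^{\Theta(1)}$, the first bound is superpolynomially small whenever $k=o(n)$. The other two are $n^{-\Omega(\log n)}$ at constant noise rate. The last sentence of the theorem covers every mixture of Gaussian bandwidths, even one tuned to the data or changed during training.

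For wide Gaussian kernels, this quasi-polynomial scale is the true one.

**Proposition 2** (Resolution of the Gaussian MMD). *Let $\sigma\in\Theta(n)$. For every $p$ with support size $M$ and every $q$, the Gaussian loss is at least $n^{-O(b)}\,\mathrm{TV}(q,p)^2$. On the pair of Proposition 1 it is $n^{-\Omega(b)}$.*

These three statements are proved in Supplementary Note II.

#### 2. A data-adapted kernel

We now choose the correlators from the data, in three steps.

1. List the subsets of $[n]$ by increasing size, breaking ties by $\sum_{i\in A}2^i$. Keep $A$ if the restriction of $\chi_A$ to $S$ is linearly independent of those already kept. Call the resulting family $\mathcal A$.
2. Let $\mathcal W$ consist of all unions of four members of $\mathcal A$ and at most two further indices.
3. Let $\mathcal C=\{A\in\mathcal W:1\le|A|\le b\}$.

The kernel and its loss are

$$K_\star(x,y)=\frac1{|\mathcal C|}\sum_{A\in\mathcal C}\chi_A(x\oplus y),\qquad \mathcal L_\star(q)=\frac1{|\mathcal C|}\sum_{A\in\mathcal C}\Delta_A^2.\tag{4}$$

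The first step is the Buchberger–Möller construction of an interpolation basis [14]. It keeps exactly $M$ sets and can be run in time $\mathrm{poly}(n,M)$. Thus $K_\star$ is a stationary $b$-body kernel with at most $(n+1)^2M^4$ terms, computable in polynomial time.

**Theorem 2** (Faithfulness at the optimal bodyness). *Let $p$ have support $S$ of size $M$, and let $q$ be any distribution on $\{0,1\}^n$. For every integer $j\ge1$, all but at most $M/(2^j-1)$ strings $y\in S$ satisfy*

$$p(y)-q(y)\le R^{2j+5}\sqrt{\mathcal L_\star(q)}.\tag{5}$$

*Consequently, if $\mathrm{TV}(q,p)\ge\varepsilon>0$, then*

$$\mathcal L_\star(q)\ge\varepsilon^2R^{-(4j+12)},\qquad j=\lceil\log_2(1+2\kappa/\varepsilon)\rceil.\tag{6}$$

*In particular, $\mathcal L_\star$ vanishes only at $q=p$. It is polynomially faithful whenever $M\le\mathrm{poly}(n)$ and $\kappa\in O(1)$.*

Together with Proposition 1, this locates a sharp threshold. With $b-1$ bodies a loss can vanish on a distant model, while $b$ bodies already give an inverse-polynomial gap.

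The proof is in Supplementary Note III, and its idea is as follows. Suppose the model underweights $N$ training strings by a visible amount while nearly matching the correlators. The missing probability has a moment matrix of rank $N$, and the model's surplus probability must imitate that matrix. The family $\mathcal W$ is chosen so that the missing and surplus parts together have rank $2N$ in a larger moment matrix. Since the two parts nearly agree, the missing part alone must then have rank $2N$. So about $2N$ training strings are underweighted, by a somewhat smaller amount.

Each doubling costs only a polynomial factor, because a nonzero integer determinant has modulus at least one. The doubling cannot continue past $M$ strings, which bounds the original deficit.

#### 3. Trainability, shots and noise

Let $d=\max_{A\in\mathcal A}|A|$. This is the least degree at which polynomials can interpolate every function on $S$, and $d\le\log_2M$. Every term of $\mathcal L_\star$ acts on at most $r=\min\{b,\,4d+2\}$ qubits.

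**Theorem 3** (Trainability of the data-adapted loss). *For every $p$ with support size $M$, every $q$, and every random depth-$L$ circuit,*

$$\mathrm{Var}_\theta\,\mathcal L_\star(q_\theta)\ge8^{-Lr}R^{-8},\qquad \mathcal V_{K_\star}(q)\ge8^{-Lr}R^{-2}\,\mathcal L_\star(q).\tag{7}$$

*Moreover, $\mathcal L^\gamma_\star(q)\ge\lambda^r\mathcal L_\star(q)$.*

Since $2^r\le2M$, these factors are inverse polynomial in $n$ and $M$ at constant depth and constant noise rate. They remain so at depth $O(\log n)$ when $d\in O(1)$, as holds for data of bounded Hamming weight. The first bound needs no assumption on the correlators of the data, in contrast to the formal version of Theorem 3 of Ref. [5].

**Corollary 1** (A trainable and faithful low-body loss). *Let $M\le\mathrm{poly}(n)$ and $\kappa\in O(1)$, and fix $\varepsilon$, $\gamma$ and $L$. Then $\mathcal L_\star$ is an $O(\log n)$-body loss that is trainable on random depth-$L$ circuits. Every $q$ with $\mathrm{TV}(q,p)\ge\varepsilon$ has loss, noisy loss and residual variance at least $1/\mathrm{poly}(n)$. Polynomially many shots suffice to distinguish its loss, or its noisy loss, from zero with probability $0.99$.*

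*Broader implications.* The same low-body terms supply both the variance and the faithfulness of $\mathcal L_\star$. Under the conditions of Corollary 1, no distant model can therefore hide its error in terms with a barren plateau. For $M=n^{\Theta(1)}$, Theorem 1 shows that every data-independent stationary kernel allows this, whether or not it is full-body.

Some restriction on the circuit is unavoidable for the residual variance. Suppose it consists of independent Haar-random unitaries on at least $b$ blocks of $\ell$ qubits each. Then there is a pair of distant datasets for which every stationary kernel, even a data-adapted one, has residual variance at most $4M^{-\ell}$ (Supplementary Note IV).

The assumption $\kappa\in O(1)$ can be enforced by enlarging the model. If the largest multiplicity in the dataset is $m$, append $\lceil\log_2m\rceil$ bits that number the copies of each string. The extended dataset has $\kappa=1$, and discarding the extra bits cannot increase the total variation distance.

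## III. Discussion

For polynomial-size datasets with bounded multiplicities, at fixed accuracy and constant depth, a low-body loss can be both trainable and polynomially faithful. The number of bodies required in the worst case is exactly $\lfloor\log_2M\rfloor+1$. For $M=n^{\Theta(1)}$, reaching it requires choosing the correlators from the data, and no tuning of bandwidths can replace that choice.

Our results have three limitations. First, variance bounds do not exclude local minima or show that a given ansatz can represent the data. Second, faithfulness refers to the training distribution and does not guarantee generalization [9]. Indeed, Theorem 2 shows that a low-body loss forces memorization once it is made small enough. Third, the exponents are large and unoptimized, and we have not tested the loss numerically.

The exponent in Eq. (6) grows as $\log(\kappa/\varepsilon)$, so the bound is not polynomial when $\varepsilon$ tends to zero with $n$. We do not know whether some $O(\log M)$-body kernel achieves $\mathrm{poly}(\varepsilon/nM)$ for all weights and accuracies. A related question about the size of inclusion–exclusion formulas is raised in Ref. [15].

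---

# Supplementary Information

## Supplementary Note I – Preliminaries

The first lemma is a standard Pauli-propagation estimate; see Refs. [5,16] for bounds of this kind. We abbreviate $z_A(q_\theta)$ to $z_A(\theta)$.

**Lemma 1.** *For a random depth-$L$ circuit, $\mathbb E[z_A(\theta)z_{A'}(\theta)]=0$ whenever $A\ne A'$. In particular, $\mathbb E\,z_A(\theta)=0$ for $A\neq\emptyset$. Moreover,*

$$8^{-L|A|}\le\mathbb E\,z_A(\theta)^2\le(2/3)^{|A|}.$$

*Proof.* Flipping the output bits according to a uniformly random $a\in\{0,1\}^n$ does not change the law of the circuit, because the last layer absorbs the flips. It multiplies $z_A(\theta)$ by $\chi_A(a)$. The first claim follows from the orthogonality of characters.

The Clifford group is a unitary 2-design [17], so second moments are unchanged if each gate is replaced by a uniformly random Clifford gate. Propagate $Z_A$ backwards. On each block where the current Pauli string is nontrivial, the gate replaces it, up to sign, by a uniformly random nontrivial Pauli.

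With probability at least $2/15>1/8$, this Pauli is a single $Z$. As long as that keeps happening, the weight never increases, so each layer touches at most $|A|$ blocks. The final string is then a signed product of $Z$ operators and $z_A^2=1$. This gives the lower bound.

For the upper bound, suppose $A$ meets $g_1$ singletons and $g_2$ pairs of the last layer. These blocks contain $m=g_1+2g_2\ge|A|$ qubits. In any state, the squared expectations of all Pauli strings on $m$ qubits sum to at most $2^m$. Hence

$$\mathbb E\,z_A^2\le2^m\,3^{-g_1}15^{-g_2}=(2/3)^{g_1}(4/15)^{g_2}\le(2/3)^m.\qquad\square$$

For a stationary kernel, Lemma 1 and $\Delta_\emptyset=0$ give

$$\mathcal V_K(q)=\sum_Aw_A^2\Delta_A^2\,\mathbb E\,z_A(\theta)^2.\tag{S1}$$

The second lemma is a quantitative form of Kahle's theorem [10]. It uses the halving idea that also underlies Refs. [11,12]. Write $\hat f(A)=\sum_xf(x)\chi_A(x)$.

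**Lemma 2.** *If $f:\{0,1\}^m\to\mathbb R$ is negative at fewer than $2^k$ points, then*

$$\|f\|_1\le T(m,k)\max_{|A|\le k}|\hat f(A)|,\qquad T(m,k)=\sum_{i=0}^k2^i\binom mi\le\min\{3^m,(2m+1)^k\}.$$

*Proof.* If $m=0$ or $k=0$, then $\|f\|_1=|\hat f(\emptyset)|$. Otherwise, split $f$ into the slices $f_0,f_1$ given by the last bit.

One slice, say $f_c$, is negative at fewer than $2^{k-1}$ points. Its coefficients are $\hat f_c(A)=\frac12\big(\hat f(A)\pm\hat f(A\cup\{m\})\big)$. The sum $g=f_0+f_1$ is negative at fewer than $2^k$ points and has $\hat g(A)=\hat f(A)$.

Since $\|f\|_1\le\|g\|_1+2\|f_c\|_1$, the claim follows by induction on $m$ from $T(m,k)=T(m-1,k)+2T(m-1,k-1)$. $\square$

The marginal of $q-p$ on any set $C$ of bits is negative at no more than $M<2^b$ points, and its Fourier coefficients are the $\Delta_A$ with $A\subseteq C$. Lemma 2 therefore gives

$$|\Delta_C|\le3^{|C|}\max_{A\subseteq C,\ |A|\le b}|\Delta_A|.\tag{S2}$$

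## Supplementary Note II – Analysis of data-independent kernels

### A. A hidden parity: Proof of Proposition 1

Choose $B\subseteq[n]$ with $|B|=b$, and choose $a\in\{0,1\}^n$. Consider the subcube of strings that agree with $a$ outside $B$. Put its $2^{b-1}$ strings with $\chi_B(x\oplus a)=1$ in the first dataset and its other $2^{b-1}$ strings in the second. Complete both datasets with the same $M-2^{b-1}$ strings from outside the subcube, which is possible because $b<n$.

The empirical distributions have $\mathrm{TV}(q,p)=2^{b-1}/M>1/2$. Summing over the subcube gives

$$\Delta_A=-\frac{2^b}M\,\chi_A(a)\,\mathbf 1[B\subseteq A],\qquad \frac{2^b}{M}\le2.\tag{S3}$$

All correlators on fewer than $b$ bits agree, and hence so do the corresponding marginals. $\square$

### B. Proof of Theorem 1

Choose $B$ and $a$ independently and uniformly. Averaging over $a$ removes the terms with $A\ne A'$ from Eq. (1). Also,

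$$\Pr[B\subseteq A]=\binom{|A|}b\Big/\binom nb\le(|A|/n)^b.$$

Therefore, with $\lambda=1$ denoting the noiseless loss,

$$\mathbb E_{B,a}\,\mathcal L_K^\gamma(q)\le4\sum_Aw_A\,\lambda^{|A|}(|A|/n)^b.\tag{S4}$$

Some choice of $B,a$ gives at most the average. Taking $\lambda=1$ proves part 1. For $\lambda<1$, part 2 follows from

$$\max_{t\ge0}\lambda^tt^b=\left(\frac b{e\ln(1/\lambda)}\right)^b.$$

For part 3, Eq. (S1), Lemma 1 and $w_A\le1$ give

$$\mathcal V_K(q)\le\sum_Aw_A(2/3)^{|A|}\Delta_A^2.$$

The right side is the noisy loss at $\lambda=2/3$. Part 2 applies, and $e\ln(3/2)>1$.

If $K$ is radial, then it is stationary and $w_A$ depends only on $|A|$. The sum $\sum_Aw_A\lambda^{|A|}\Delta_A^2$ is then independent of $B$ and $a$, so any one choice works for all radial kernels. $\square$

### C. Proof of Proposition 2

For $\sigma\in\Theta(n)$, Eq. (2) gives $\tau\in\Theta(1/n)$ and $(1-\tau)^n\in\Theta(1)$. Every set with $|A|\le b$ has $w_A\ge\tau^b(1-\tau)^n$. Lemma 2 applied to $q-p$ then gives

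$$\mathcal L_K(q)\ge\tau^b(1-\tau)^n\,\frac{4\,\mathrm{TV}(q,p)^2}{(2n+1)^{2b}}.$$

For the pair in Eq. (S3), $\mathcal L_K(q)\le4\sum_{A\supseteq B}w_A=4\tau^b$. $\square$

## Supplementary Note III – Faithfulness of the data-adapted loss

### A. The interpolation basis

**Lemma 3.** *The family $\mathcal A$ has $M$ members, is closed under taking subsets, and is computable in time $\mathrm{poly}(n,M)$. The matrix $(\chi_A(y))_{y\in S,\,A\in\mathcal A}$ is invertible, and $2^d\le M$.*

*Proof.* The characters span all functions on $S$, so the procedure selects a basis of $M$ of them.

Suppose $A$ is rejected and $i\notin A$. On $S$, the character $\chi_A$ is a combination of characters $\chi_B$ with $B$ earlier than $A$. Multiplying by $\chi_{\{i\}}$ expresses $\chi_{A\cup\{i\}}$ through the characters $\chi_{B\triangle\{i\}}$. Each $B\triangle\{i\}$ precedes $A\cup\{i\}$: it is smaller if $i\in B$, and otherwise adding $i$ to both sets preserves their order. So $A\cup\{i\}$ is rejected too.

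Thus $\mathcal A$ is closed under subsets, which gives $2^d\le M$. It also means that only $\emptyset$ and one-element extensions of kept sets need to be tested. This takes at most $nM+1$ rank computations. $\square$

For families of sets, write $\mathcal G\triangle\mathcal G'=\{A\triangle A':A\in\mathcal G,\ A'\in\mathcal G'\}$. Suppose both families are closed under subsets. Then $\mathcal G\triangle\mathcal G'$ is the family of unions $A\cup A'$, and it is again closed under subsets. Indeed, any $C\subseteq A\cup A'$ is the disjoint union of $C\cap A$ and $C\setminus A$.

Put

$$\mathcal A^+=\mathcal A\triangle\{\emptyset,\{1\},\dots,\{n\}\},\qquad\mathcal F=\mathcal A\triangle\mathcal A^+,\qquad D=|\mathcal F|\le(n+1)M^2.$$

Then $\mathcal A\subseteq\mathcal A^+\subseteq\mathcal F$ and $\mathcal W=\mathcal F\triangle\mathcal F$. The family $\mathcal W$ is closed under subsets, and its members have size at most $4d+2$.

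Define the feature vectors

$$u(x)=(\chi_A(x))_{A\in\mathcal A}\in\{\pm1\}^M,\qquad v(x)=(\chi_A(x))_{A\in\mathcal F}\in\{\pm1\}^D.$$

Call a set of strings *$u$-independent* if its vectors $u(x)$ are linearly independent, and similarly for $v$. By Lemma 3, $S$ is $u$-independent. Enlarging a basis by one variable, as in $\mathcal A^+$, is familiar from flat extensions of moment matrices [18]. We need the following consequence.

**Lemma 4.** *If $X\subseteq\{0,1\}^n$ is $u$-independent, then $S\cup X$ is $v$-independent.*

*Proof.* For $y\in S$, let $e_y$ be the unique function in $\mathrm{span}\{\chi_A:A\in\mathcal A\}$ that equals $1$ at $y$ and $0$ on the rest of $S$. The constant function lies in this span, so uniqueness gives $\sum_ye_y=1$ on the entire cube.

Suppose that $\sum_{x\in S\cup X}c_xv(x)=0$, and fix $x_0\in X\setminus S$. Choose $y\in S$ with $e_y(x_0)\ne0$, and an index $i$ at which $x_0$ and $y$ differ. The function

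$$g=e_y\cdot\big(\chi_{\{i\}}-\chi_{\{i\}}(y)\big)$$

lies in $\mathrm{span}\{\chi_A:A\in\mathcal A^+\}$, vanishes on $S$, and is nonzero at $x_0$.

For each $A\in\mathcal A$, the product $g\chi_A$ is a combination of coordinates of $v$. Hence

$$\sum_{x\in X\setminus S}c_x\,g(x)\,u(x)=0.$$

Since $X$ is $u$-independent, $c_{x_0}=0$. Thus $c$ is supported on $S$. Since $S$ is $u$-independent and $\mathcal A\subseteq\mathcal F$, we conclude that $c=0$. $\square$

### B. The doubling inequality

Split the error of the model into its deficit and its surplus,

$$\alpha=\max(p-q,0),\qquad\beta=\max(q-p,0).$$

These have disjoint supports, $\alpha$ is supported in $S$, and $\sum_y\alpha(y)=\mathrm{TV}(q,p)$. Define

$$\eta=\max_{A\in\mathcal W}|\Delta_A|,\qquad\Phi(t)=\sum_{y\in S}\ln\big(1+t\,\alpha(y)\big).$$

The nondecreasing function $\Phi$ is a soft count of the training strings whose deficit exceeds $1/t$.

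**Lemma 5** (Doubling). *For all $t>0$,*

$$2\Phi(t)\le\Phi(Rt)+R^2\eta t.$$

*Proof.* For a nonnegative function $\mu$ on the cube, define

$$U_\mu=\sum_x\mu(x)\,u(x)u(x)^{\mathsf T},\qquad V_\mu=\sum_x\mu(x)\,v(x)v(x)^{\mathsf T},$$

and write $\mu^X=\prod_{x\in X}\mu(x)$. The Cauchy–Binet formula gives

$$\det(I+tV_\mu)=\sum_{X\subseteq\{0,1\}^n}t^{|X|}\mu^X\,\Gamma(X),\tag{S5}$$

where $\Gamma(X)$ is the Gram determinant of the vectors $v(x)$ with $x\in X$, and $\Gamma(\emptyset)=1$.

The number $\Gamma(X)$ is an integer. It is zero if $X$ is not $v$-independent. Otherwise it lies between $1$ and $D^{|X|}$, the upper bound being Hadamard's inequality. The same statements hold for $U_\mu$, with $u$ and $M$ in place of $v$ and $D$.

Every entry of $U_\beta-U_\alpha$ and of $V_\beta-V_\alpha$ equals some $\Delta_A$ with $A\in\mathcal W$. Their operator norms therefore satisfy

$$\|U_\beta-U_\alpha\|\le M\eta,\qquad\|V_\beta-V_\alpha\|\le D\eta.\tag{S6}$$

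Put $s=Mt$ and

$$\Xi=\sum_{X\ u\text{-independent}}s^{|X|}\beta^X.$$

We bound $\Xi$ from both sides.

*(i) The surplus imitates the deficit.* By Eq. (S6), $I+tU_\alpha\preceq(1+tM\eta)(I+tU_\beta)$. Every subset of $S$ is $u$-independent. The expansion (S5) for $U$ thus gives

$$e^{\Phi(t)}\le\det(I+tU_\alpha)\le e^{M^2\eta t}\det(I+tU_\beta)\le e^{M^2\eta t}\,\Xi.\tag{S7}$$

*(ii) The two parts contribute independently.* Let $Y\subseteq\operatorname{supp}\alpha$, and let $X\subseteq\operatorname{supp}\beta$ be $u$-independent. By Lemma 4, $\Gamma(X\cup Y)\ge1$. Since the supports are disjoint, different pairs $(X,Y)$ have different unions. Keeping only these terms in Eq. (S5) gives

$$e^{\Phi(s)}\,\Xi\le\det(I+sV_{\alpha+\beta}).\tag{S8}$$

*(iii) The deficit controls their sum.* By Eq. (S6), $V_{\alpha+\beta}\preceq2V_\alpha+D\eta I$. Hence $I+sV_{\alpha+\beta}\preceq(1+sD\eta)(I+2sV_\alpha)$, and

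$$\det(I+sV_{\alpha+\beta})\le e^{D^2\eta s}\det(I+2sV_\alpha)\le e^{D^2\eta s}\,e^{\Phi(2Ds)}.\tag{S9}$$

Combining Eqs. (S7)–(S9) and taking logarithms yields

$$\Phi(t)+\Phi(Mt)\le\Phi(2MDt)+(M^2+MD^2)\eta t.$$

The lemma follows because $\Phi$ is nondecreasing, $2MD\le R$, and $M^2+MD^2\le R^2$. $\square$

### C. Proof of Theorem 2

Apply Lemma 5 at $t,Rt,\dots,R^{j-1}t$. This gives

$$\Phi(t)\le2^{-j}\Phi(R^jt)+\sum_{i=0}^{j-1}2^{-i-1}R^{i+2}\eta t\le2^{-j}\Phi(R^jt)+(1-2^{-j})R^{j+1}\eta t.$$

Since $\Phi$ has only $M$ terms, we also have $\Phi(R^jt)\le\Phi(t)+Mj\ln R$. Substituting and rearranging,

$$\Phi(t)\le\frac{Mj\ln R}{2^j-1}+R^{j+1}\eta t.\tag{S10}$$

If $\eta=0$, then $\Phi$ is bounded, so $\alpha=0$ and there is nothing to prove.

Otherwise, set $t=1/(R^{j+1}\eta)$, and let $N$ be the number of strings with $\alpha(y)>R^{2j+2}\eta$. Each of them contributes at least $(j+1)\ln R$ to $\Phi(t)$. By Eq. (S10),

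$$N(j+1)\ln R\le\frac{Mj\ln R}{2^j-1}+1.$$

If $N\ge1$, then $N\ln R\ge\ln4>1$, so in every case

$$N\le\frac M{2^j-1}.\tag{S11}$$

It remains to bound $\eta$ by the loss. The family $\mathcal W$ is closed under subsets and $\Delta_\emptyset=0$, so Eq. (S2) gives

$$\eta\le3^{4d+2}\max_{A\in\mathcal C}|\Delta_A|\le9M^7\sqrt{|\mathcal C|\,\mathcal L_\star(q)}\le9(n+1)M^9\sqrt{\mathcal L_\star(q)}\le R^3\sqrt{\mathcal L_\star(q)}.$$

Here we used $3^4\le2^7$ and $2^d\le M$. Together with Eq. (S11), this proves Eq. (5).

Each exceptional string has deficit at most $\kappa/M$. Summing all the deficits and using $M\le R/2$ gives

$$\mathrm{TV}(q,p)\le\frac\kappa{2^j-1}+\frac12R^{2j+6}\sqrt{\mathcal L_\star(q)}.$$

For the value of $j$ in Eq. (6), the first term is at most $\varepsilon/2$. Equation (6) follows. $\square$

## Supplementary Note IV – Variance and estimation of the data-adapted loss

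### A. Proof of Theorem 3

We first show that every dataset has a sizeable correlator in $\mathcal C$. Since $M<2^n$, there is an inclusion-minimal set $B\notin\mathcal A$. It belongs to $\mathcal A^+$ and has size at most $d+1$.

Consider the matrix $(z_{A\triangle A'}(p))$ indexed by $A,A'\in\mathcal A\cup\{B\}$. It has order $M+1$ and unit diagonal. It is a sum of $M$ rank-one matrices, so it is singular and cannot be strictly diagonally dominant. Some off-diagonal entry therefore has modulus at least $1/M$. In other words, $|z_C(p)|\ge1/M$ for a nonempty $C\in\mathcal W$ with $|C|\le2d+1$.

Applying Eq. (S2) with $q$ uniform gives a set $A_0\in\mathcal C$ with

$$|z_{A_0}(p)|\ge\frac{3^{-(2d+1)}}M\ge\frac1{3M^5}\ge R^{-2}.$$

Now flip the output bits by a uniformly random $a$, as in Lemma 1. For fixed $\theta$, the loss becomes

$$\frac1{|\mathcal C|}\sum_{A\in\mathcal C}\big(z_A(\theta)^2+z_A(p)^2\big)-\frac2{|\mathcal C|}\sum_{A\in\mathcal C}\chi_A(a)\,z_A(\theta)\,z_A(p).$$

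The law of total variance, the orthogonality of characters, Lemma 1 and $|\mathcal C|\le R^2$ give

$$\mathrm{Var}_\theta\,\mathcal L_\star(q_\theta)\ge\frac4{|\mathcal C|^2}\sum_{A\in\mathcal C}z_A(p)^2\,\mathbb E\,z_A(\theta)^2\ge8^{-Lr}R^{-8}.$$

For the residual variance, Eq. (S1) gives

$$\mathcal V_{K_\star}(q)\ge\frac{8^{-Lr}}{|\mathcal C|^2}\sum_{A\in\mathcal C}\Delta_A^2\ge8^{-Lr}R^{-2}\,\mathcal L_\star(q).$$

Finally, readout noise multiplies each term $\Delta_A^2$ of Eq. (4) by $\lambda^{|A|}\ge\lambda^r$. $\square$

### B. Proof of Corollary 1

Since $2^r\le2M$, we have $8^{-Lr}\ge(2M)^{-3L}$ and $\lambda^r\ge(2M)^{-\log_2(1/\lambda)}$. The lower bounds now follow from Theorems 2 and 3.

Let $\tilde q$ be the empirical distribution of $N_{\rm shots}$ independent samples from $q$. Each $z_A(\tilde q)$ is unbiased and has variance at most $1/N_{\rm shots}$. The triangle inequality gives

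$$\mathbb E\Big(\sqrt{\mathcal L_\star(\tilde q)}-\sqrt{\mathcal L_\star(q)}\Big)^2\le\frac1{|\mathcal C|}\sum_{A\in\mathcal C}\mathbb E\big(z_A(\tilde q)-z_A(q)\big)^2\le\frac1{N_{\rm shots}}.$$

By Markov's inequality, the error in $\sqrt{\mathcal L_\star}$ is at most $10/\sqrt{N_{\rm shots}}$ with probability at least $0.99$. The same argument applies to noisy samples, with the data correlators replaced by $(1-2\gamma)^{|A|}z_A(p)$. Polynomially many shots therefore resolve both gaps. $\square$

### C. Circuits with large blocks

Suppose the circuit consists of independent Haar-random unitaries on at least $b$ blocks of $\ell$ qubits each. Equation (S1) still holds, by the same bit-flip argument. A nontrivial Pauli string has mean squared expectation $1/(2^\ell+1)$ in a Haar-random $\ell$-qubit state. Hence $\mathbb E\,z_A(\theta)^2=(2^\ell+1)^{-g}$, where $g$ is the number of blocks that $A$ meets.

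Take the pair of datasets in Eq. (S3), with the elements of $B$ in different blocks. Only sets $A\supseteq B$ contribute, and each of them meets at least $b$ blocks. Every stationary kernel therefore satisfies

$$\mathcal V_K(q)\le4\cdot2^{-\ell b}\sum_Aw_A^2\le4M^{-\ell}.\qquad\square$$
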